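# Minimax analysis for complementary-label learning with a non-smooth annotator

Claude

*Autonomous unpublished manuscript*

**Abstract**. Complementary-label learning (CLL) is known to converge at a polynomial rate when the annotator preserves the best class and a fixed fraction of its lead, and the annotator's response is a smooth function of the input. We ask what happens when smoothness is required of the true class probabilities instead. With $n\ge3$ classes, no algorithm is then uniformly consistent: for a suitable fixed fraction, the minimax excess error tends to exactly $(n-1)/(2n)$. Under a margin condition with exponent $q$ and a capacity condition with exponent $s$, the minimax error from $m$ samples is $m^{-\theta+o(1)}$, where $\theta=\min\{\frac{1+q}{2+q+s},\frac{q}{q+s}\}$. This is polynomially worse than for ordinary labels exactly when $q<s$. With $L$ annotations per input and no margin condition, the limiting error is $e^{-\Theta(L)}$. The last two lower bounds are derived from the threshold degree of the intersection of two majority functions.

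MR Subject Classification: 68Q32, 62H30, 62C20, 41A20.

Keywords: complementary-label learning, instance-dependent annotation, minimax rate, margin condition, rational approximation.

## §1 Introduction

In complementary-label learning, introduced by Ishida et al. (2017) [8], an annotator crosses out classes instead of naming the correct one. The learner must still produce an ordinary classifier.

Let $X\subset\mathbb R^d$ be the input space and let the true label $y$ be one of the unit vectors $e_1,\dots,e_n$. An annotation is a vector $\tilde y\in\{0,1\}^n$ whose zeros are the complementary labels. The problem involves two regression functions. The function $f_\rho(x)=\mathbb E(y|x)$ describes the classification task, and $\tilde f_\rho(x)=\mathbb E(\tilde y|x)$ describes the annotator.

Most models of the annotator do not depend on the input once the true label is given. Ishida et al. (2017) [8] used a uniform complementary label, Yu et al. (2018) [18] a biased transition matrix, and Feng et al. (2020) [7] uniform sets of labels. More recent models of this kind appear in Wang et al. (2023) [17] and Mai et al. (2026) [11]. For such annotators $\tilde f_\rho$ is a linear image of $f_\rho$ and inherits its smoothness.

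Nie et al. (2024) [14] allowed an unknown annotator that depends on $x$. They assumed that $\tilde f_\rho$ and $f_\rho$ have the same largest coordinate, and that its lead over each other coordinate shrinks by at most a factor $\alpha$. They concluded that CLL is then equivalent to ordinary classification, and proved a convergence rate for kernel ridge regression (KRR). Their regularity condition, however, is placed on $\tilde f_\rho$, and it no longer follows from any property of the task. This leads to our question. *If the task is smooth and the annotator is only known to preserve the best class and its lead, is CLL as easy as ordinary classification?*

Results on related models suggest that it is. For two classes and Hölder smoothness at most one, Cai and Wei (2021) [5] showed that labels from such a source give the ordinary minimax rate, however irregular the source is. Zhu et al. (2024) [19] used the same comparison of leads for multi-class label noise. They showed that ignoring the noise is nearly minimax optimal over classes of finite Natarajan dimension.

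We show that the answer is negative for three or more classes, and we determine the loss. Section 2 computes the limit of the minimax error without a margin condition. Section 3 constructs annotators that cannot be told apart. Section 4 finds the minimax exponent under a margin condition, and shows that the ordinary exponent returns if the annotator preserves the whole ranking of the classes. Section 5 shows that repeated annotation reduces the limiting error exponentially fast, but never to zero.

## §2 Uniform consistency

Write $[n]=\{1,\dots,n\}$, $v^{(k)}$ for the $k$-th coordinate of $v$, and $\max v$ for its largest coordinate. For $f:X\to\mathbb R^n$, let $j_f(x)$ be the least index maximizing $f^{(k)}(x)$, and let $\Gamma_f(x)$ be the largest coordinate of $f(x)$ minus the second largest. Put $j_\rho=j_{f_\rho}$ and

$$\Delta_k(x)=\max f_\rho(x)-f_\rho^{(k)}(x),\qquad \tilde\Delta_k(x)=\max\tilde f_\rho(x)-\tilde f_\rho^{(k)}(x).$$

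Let $\rho_X$ be the distribution of $x$. The excess misclassification error of $g:X\to[n]$ is

$$\mathcal R(g)=\int_X\Delta_{g(x)}(x)\,d\rho_X .$$

We define $\tilde{\mathcal R}(g)$ in the same way from $\tilde\Delta$.

**Assumption 1.** *For a fixed $\alpha\ge1$ and $\rho_X$-almost every $x$, the index $j_\rho(x)$ is the unique maximizer of both $f_\rho(x)$ and $\tilde f_\rho(x)$, and $\Delta_k(x)\le\alpha\tilde\Delta_k(x)$ for all $k$.*

This combines Assumptions 1 and 2 of [14], and it gives $\mathcal R\le\alpha\tilde{\mathcal R}$. We impose it almost everywhere because, on a connected $X$, a continuous $f_\rho$ with no ties has a constant Bayes classifier. The uniform annotator satisfies it with $\alpha=n-1$. The next two assumptions concern only the task.

**Assumption 2.** *Every $f_\rho^{(k)}$ belongs to a known class $\mathcal F$ of bounded measurable functions whose covering numbers satisfy $\log\mathcal N(\mathcal F,\eta,\|\cdot\|_\infty)\le c_s\eta^{-s}$ for $0<\eta\le1$, where $s>0$.*

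**Assumption 3.** *For fixed $q\ge0$ and $c_q\ge1$, we have $\rho_X\{\Gamma_{f_\rho}\le t\}\le c_qt^q$ for all $t>0$.*

This is the margin condition of Mammen and Tsybakov (1999) [12]. It is void for $q=0$, which is the setting of [14].

Suppose that $m$ inputs are drawn independently, and that each receives $L$ annotations which are independent given the input. The minimax error is

$$\mathfrak M_{m,L}=\inf_{\hat g}\ \sup\ \mathbb E\,\mathcal R(\hat g),\qquad \mathfrak M_m=\mathfrak M_{m,1}.$$

The infimum is over all algorithms, possibly randomized, and the supremum is over all distributions satisfying Assumptions 1–3. This quantity is nonincreasing in $m$. The positive constants $c,C$ below may depend on $n,\alpha,q,c_q$ and $\mathcal F$, but not on $m$ or on the distribution.

For lower bounds, $\mathcal F$ must be as large as its capacity exponent indicates.

**Definition 1.** *The class $\mathcal F$ is rich if there is $b\in(0,\frac1{4n}]$ with the following property. For every $N\ge1$ there are points $\xi_0,\dots,\xi_N$ and disjointly supported functions $\psi_0,\dots,\psi_N:X\to[0,1]$ with $\psi_i(\xi_i)=1$, such that $a+\sum_{i=0}^Na_i\psi_i\in\mathcal F$ whenever $0\le a\le1$, $|a_0|\le b$ and $|a_1|,\dots,|a_N|\le bN^{-1/s}$.*

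**Throughout the paper we assume that $\mathcal F$ is rich and that $c_q\ge(2/b)^q$.** The upper bounds use neither condition.

**Example 1.** *Let $X=[0,1]^d$. Let $\mathcal F$ be a centered ball in the Hölder space $C^\beta$, or in the Sobolev space $H^\beta$ with $\beta>d/2$, whose radius exceeds the norm of the constant $1$. The covering bound holds with $s=d/\beta$ [3, 9]. The class is rich, because $N$ disjoint smooth bumps of width of order $N^{-1/d}$ satisfy $\|\sum_{i\ge1} a_i\psi_i\|\le CN^{\beta/d}\max_i|a_i|$.*

Since $H^\beta$ is the reproducing kernel Hilbert space of a Mercer kernel, this example is the setting of [14] with $r=1/2$, with the regularity moved from $\tilde f_\rho$ to $f_\rho$. The next example shows why that move matters.

**Example 2.** *Let $f_\rho=(\frac12+h,\frac12-h,0)$, where $h$ is a very small smooth function that changes sign rapidly. A single complementary label is drawn with probabilities $(\frac16,\frac12,\frac13)$ where $h>0$, and $(\frac12,\frac16,\frac13)$ where $h<0$. Assumption 1 holds with $\alpha=4$. The average of the two distributions is uniform. A learner who cannot resolve the sign of $h$ therefore sees no evidence against class 3, although predicting it costs about $1/2$.*

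To obtain upper bounds we partition $X$. Given $\eta>0$, take a finite $\eta/3$-net of $\mathcal F$ and cut the range of each of its elements into intervals of length $\eta/3$. This gives a finite measurable partition $\mathcal A_\eta$ of $X$. On each cell, every function in $\mathcal F$ oscillates by at most $\eta$, so every $\Delta_k$ oscillates by at most $2\eta$.

**Lemma 1.** *Let $P_1,\dots,P_n$ be polynomials on $\mathbb R^n$ of degree at most $L$, and put $a_{A,k}=\int_AP_k(\tilde f_\rho)\,d\rho_X$ for $A\in\mathcal A_\eta$. From $L$ annotations per input one can select classes $\hat k_A$ such that*

$$\mathbb E\sum_{A\in\mathcal A_\eta}\Big(\max_ka_{A,k}-a_{A,\hat k_A}\Big)\le \frac{B}{\sqrt m},$$

*where $B$ depends only on the partition and the polynomials.*

*Proof.* A monomial in $\tilde f_\rho(x)$ of degree at most $L$ has a bounded unbiased estimate, obtained by using a different annotation of $x$ for each factor. Hence $a_{A,k}$ is the mean of a bounded function of one sample, and its empirical mean satisfies $\mathbb E|\hat a_{A,k}-a_{A,k}|=O(m^{-1/2})$. Let $\hat k_A$ maximize $\hat a_{A,k}$. The term for $A$ is then at most $2\sum_k|\hat a_{A,k}-a_{A,k}|$. □

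**Theorem 1.** *Let $n\ge3$, $q=0$ and $\alpha\ge6$. Then*

$$\lim_{m\to\infty}\mathfrak M_m=\frac{n-1}{2n}.$$

*Proof.* For the upper bound, apply Lemma 1 with $P_k(v)=v^{(k)}$ and toss a fair coin. On heads, predict $\hat k_A$ on each cell $A$. On tails, predict a uniformly random class. Averaged over this randomization, the excess error at $x\in A$ is

$$\tfrac12\Delta_{\hat k_A}(x)+\tfrac12\big(\max f_\rho(x)-\tfrac1n\big).\tag{1}$$

Suppose that $j_\rho$ is constant on $A$. Then $\int_A\Delta_{\hat k_A}d\rho_X\le\alpha(\max_ka_{A,k}-a_{A,\hat k_A})$, and the second term of (1) is at most $\frac{n-1}{2n}$.

Otherwise, for each $x\in A$ some class $k\ne j_\rho(x)$ is optimal elsewhere in $A$, so $\Delta_k(x)\le2\eta$. This forces $\max f_\rho(x)\le\frac12+\eta$. Thus (1) is at most $\max f_\rho(x)-\frac1{2n}\le\frac{n-1}{2n}+\eta$.

Altogether $\mathfrak M_m\le\frac{n-1}{2n}+\eta+\alpha B/\sqrt m$. Let $m\to\infty$ and then $\eta\to0$.

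For the lower bound, let $\rho_X$ be uniform on $\xi_1,\dots,\xi_N$ and put $\epsilon=bN^{-1/s}$. Let $\nu$ be the product distribution on $\{0,1\}^n$ with mean $(\frac23,\frac12,\dots,\frac12)$. We choose the problem at random, with $\tilde y$ independent of $y$ given $x$.

With probability $1/n$, set $f_\rho=\bar f=e_1$ and draw $\tilde y$ from $\nu$ at every input. For $k\ne1$ we have $\Delta_k=1$ and $\tilde\Delta_k=\frac16$.

With the remaining probability, draw a uniformly random pair $j<j'$ from $\{2,\dots,n\}$ and independent uniform signs $\sigma_1,\dots,\sigma_N$. Set $\bar f=(e_j+e_{j'})/2$ and

$$f_\rho=(1-2\epsilon)\bar f+\frac{2\epsilon}n\vec1+\epsilon\sum_{i=1}^N\sigma_i\psi_i\,(e_j-e_{j'}).$$

At $\xi_i$, give $\tilde y$ the probability $\nu(\tilde y)\big(1+\sigma_i(\tilde y^{(j)}-\tilde y^{(j')})\big)$. Then $\tilde f_\rho(\xi_i)$ equals $\frac34$ at the best class and is at most $\frac23$ at all others. For $k\ne j_\rho(\xi_i)$ we thus have $0<\Delta_k\le\frac12$ and $\tilde\Delta_k\ge\frac1{12}$. The assumptions therefore hold in both cases.

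With probability at least $1-m^2/N$ the sample inputs are distinct. Condition on this event. After averaging over the signs, the annotations are independent with distribution $\nu$, whatever $\bar f$ is. So the output $\hat g$ is independent of $\bar f$. By construction,

$$\mathbb E\bar f=\tfrac1n\vec1,\qquad \mathbb E\max\bar f=\tfrac1n+\tfrac{n-1}{2n}.$$

Also $\max f_\rho(\xi_i)\ge\max\bar f$ and $f_\rho^{(k)}\le\bar f^{(k)}+\epsilon$. The conditional expectation of $\mathcal R(\hat g)$ is therefore at least $\frac{n-1}{2n}-\epsilon$. Let $N\to\infty$. □

Uniform guessing has worst-case excess error $(n-1)/n$. Thus unlimited data remove exactly half of it.

## §3 Indistinguishable annotators

The lower bound above needs every $\xi_i$ to be seen at most once. To find sharp exponents, and to handle repeated annotation, a bad class must stay hidden when inputs recur. We obtain such annotators from the following theorem of Sherstov (2013) [15] (Theorem 1.10 of the arXiv version).

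**Lemma 2.** *Let $M$ be odd. A real polynomial in $(z,z')\in\{-1,1\}^M\times\{-1,1\}^M$ that is negative when both $\sum_iz_i>0$ and $\sum_iz_i'>0$, and positive otherwise, has degree $\Omega(\log M)$.*

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds for every integer $D\ge1$, with $\delta=e^{-C_0D}$. There are probability measures $\mu_1,\mu_2,\mu_3$ on a finite set $V\subset[-1,1]^3$ such that*

*(i) the coordinates of each $v\in V$ sum to zero and differ pairwise by at least $\delta$;*

*(ii) under $\mu_k$, the $k$-th coordinate is never the largest;*

*(iii) every polynomial of degree at most $D$ has the same integral under all three measures.*

*Proof.* If $C_0$ is large enough, there is an odd $M\le e^{C_0D}/3$ for which the degree in Lemma 2 must exceed $D$. Let $V$ consist of the vectors

$$v(u,u')=\frac1{9M}\big(u+2u',\ 2u'-2u,\ u-4u'\big),\qquad u,u'\text{ odd integers in }[-M,M].$$

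The differences $v^{(1)}-v^{(2)}$, $v^{(1)}-v^{(3)}$ and $v^{(2)}-v^{(3)}$ equal $u$, $2u'$ and $2u'-u$, each divided by $3M$. This proves (i). It also shows that the first coordinate is the largest exactly when $u>0$ and $u'>0$.

Let $V_k\subset V$ be the set where the $k$-th coordinate is not the largest. Let $\Phi(v)$ list all monomials of degree at most $D$, and let $K_k$ be the convex hull of $\Phi(V_k)$. A common point of $K_1,K_2,K_3$ gives the required measures.

Suppose there is none. Then the compact convex set $K_1\times K_2\times K_3$ is disjoint from the diagonal subspace, so some linear functional vanishes on the diagonal and is positive on this set. In other words, there are polynomials of degree at most $D$ with

$$P_1+P_2+P_3=0,\qquad\sum_{k=1}^3\min_{V_k}P_k>0.$$

After adding constants that sum to zero, we may assume $P_k>0$ on $V_k$ for each $k$. Then $P_1>0$ on $V_1$, while $P_1=-P_2-P_3<0$ on $V\setminus V_1\subset V_2\cap V_3$. The polynomial $P_1\big(v(\sum_iz_i,\sum_iz_i')\big)$ contradicts the choice of $M$. □

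Call an annotator *truthful* if it always gives exactly one complementary label, and this label is never the true one. The distribution of that label at $x$ is $\bar p(x)=\vec1-\tilde f_\rho(x)$. By Hall's theorem, two probability vectors with all entries at most $\frac12$ can be coupled so that the two outcomes always differ. Any such pair $f_\rho(x),\bar p(x)$ is therefore realized by a truthful annotator.

**Theorem 2.** *Let $n\ge3$. Let $H,L,N$ be positive integers with $N^{-1/s}\le\frac12e^{-C_0LH}$, and put $w=(bN^{-1/s})^q$. Then*

$$\mathfrak M_{m,L}\ge\frac{bw}6\,e^{-C_0LH}\Big(1-N\Big(\frac{mw}N\Big)^{H+1}\Big).$$

*The bound remains true if the annotator is required to be truthful.*

*Proof.* Apply Lemma 3 with $D=LH$. Put $\gamma=b\delta/2$, $\epsilon=bN^{-1/s}\le\gamma$ and $\bar e_j=e_j-\frac1n\vec1$. Let

$$\rho_X\{\xi_0\}=1-w,\qquad\rho_X\{\xi_i\}=w/N\quad(1\le i\le N).\tag{2}$$

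Draw $\omega$ uniformly from $\{1,2,3\}$, then draw $v_1,\dots,v_N$ independently from $\mu_\omega$. Extend each $v_i$ by zeros to a vector in $\mathbb R^n$, and let $j_i$ be the index of its largest coordinate. By (i), that coordinate is at least $\delta$ and exceeds all the others by at least $\delta$. By (ii), $j_i\in\{1,2,3\}\setminus\{\omega\}$. Define

$$f_\rho=\frac1n\vec1+\gamma\sum_{j\le3,\ j\ne\omega}\bar e_j+b\psi_0\bar e_1+\epsilon\sum_{i=1}^N\psi_i\bar e_{j_i},\tag{3}$$

$$\bar p(\xi_0)=\frac1n(\vec1-\bar e_1),\qquad\bar p(\xi_i)=\frac1n\Big(\vec1-\frac{v_i}2\Big).$$

These are probability vectors with entries at most $\frac12$, so the annotator can be taken to be truthful. The coordinates of $f_\rho$ lie in $\mathcal F$ by richness.

At $\xi_0$ the best class is $1$, and the other classes have $\frac b2\le\Delta_k\le\frac1n=\tilde\Delta_k$. At $\xi_i$ with $i\ge1$ the best class is $j_i$, and the other classes have

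$$\epsilon\le\Delta_k\le2\gamma\le\frac{\delta}{2n}\le\tilde\Delta_k.$$

So Assumption 1 holds. The mass of $\{\Gamma_{f_\rho}\le t\}$ is zero for $t<\epsilon$ and at most $w=\epsilon^q$ for $t<b/2$. Since $c_q\ge(2/b)^q$, Assumption 3 holds too.

Let $E$ be the event that none of $\xi_1,\dots,\xi_N$ occurs more than $H$ times among the inputs. A union bound gives $\Pr(E^c)\le N(mw/N)^{H+1}$. Fix inputs in $E$. Given $\omega$, the annotations at different points are independent. Any particular sequence of annotations at $\xi_i$, $i\ge1$, has a probability equal to the $\mu_\omega$-integral of a product of at most $LH$ affine functions. By (iii), this does not depend on $\omega$. Neither does the distribution at $\xi_0$.

Thus $\hat g$ is independent of $\omega$ given $E$. For each $i\ge1$, with conditional probability at least $\frac13$, the prediction $\hat g(\xi_i)$ equals $\omega$ or exceeds $3$. Either case costs at least $\gamma$. Hence $\mathbb E\mathcal R(\hat g)\ge\Pr(E)\,w\gamma/3$. □

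## §4 Error analysis

Define

$$\theta_0=\frac{1+q}{2+q+s},\qquad\theta_1=\frac q{q+s}.$$

The first is the exponent for ordinary labels found by Audibert and Tsybakov (2007) [1]. We have $\theta_1<\theta_0$ exactly when $q<s$, and both equal $\frac12$ when $q=s$.

Write $\mathbb E_m$ for the sample mean. We use the Bernstein inequality in the following form: if $|\zeta|\le1$, then with probability at least $1-2e^{-\tau}$,

$$|(\mathbb E_m-\mathbb E)\zeta|\le\sqrt{\frac{2\tau\,\mathbb E\zeta^2}m}+\frac{2\tau}m.\tag{4}$$

**Theorem 3.** *Let $n\ge3$ and $q>0$. For all large $m$,*

$$\begin{aligned}
c\,m^{-\theta_1}e^{-C\sqrt{\log m}}&\le\mathfrak M_m\le Cm^{-\theta_1}&&\text{if }q<s,\\
c\,m^{-1/2}&\le\mathfrak M_m\le Cm^{-1/2}\log m&&\text{if }q=s,\\
c\,m^{-\theta_0}&\le\mathfrak M_m\le Cm^{-\theta_0}&&\text{if }q>s.
\end{aligned}$$

*The lower bounds hold for truthful annotators.*

*Proof.* *The lower bound with exponent $\theta_1$.* In Theorem 2 take

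$$L=1,\qquad H=\lceil\sqrt{\log m}\,\rceil,\qquad N=\big\lceil(me^{2H})^{s/(q+s)}\big\rceil.$$

The condition on $N$ holds for large $m$. Since $mw/N\le mN^{-(q+s)/s}\le e^{-2H}$ and $N\le2me^{2H}$, we get

$$N(mw/N)^{H+1}\le2me^{-2H^2}\le2/m.$$

Finally $w\ge c\,m^{-\theta_1}e^{-2H}$, which gives the bound.

*The lower bound with exponent $\theta_0$.* This is the usual Assouad argument. Use (2) and (3) with $\gamma=0$ and with independent uniform $j_i\in\{1,2\}$, and let $\bar p=\frac2n\vec1-f_\rho$. Then $\tilde\Delta_k=\Delta_k$, all entries of $f_\rho$ and $\bar p$ lie in $[\frac3{4n},\frac5{4n}]$, and the assumptions hold as before.

Changing one $j_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $3nm\epsilon^2w/N$, by the $\chi^2$ bound. This is at most $\frac12$ for $N=\lceil(6nm)^{s/(2+q+s)}\rceil$. By Pinsker's inequality, $\Pr\{\hat g(\xi_i)\ne j_i\}\ge\frac14$. Hence $\mathbb E\mathcal R(\hat g)\ge w\epsilon/4\ge c\,m^{-\theta_0}$.

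*The upper bounds.* Let $r_m=m^{-\min\{\theta_0,\theta_1\}}$, multiplied by $\log m$ if $q=s$. Put $\eta_l=2^{-l}$. Let $l_0\le l_1$ be the least integers with $\eta_{l_0}\le m^{-1/(2+q+s)}$ and $\eta_{l_1}\le m^{-1/(q+s)}$.

Give $\mathcal F^n$ the norm $\|f\|_\infty=\max_k\|f^{(k)}\|_\infty$, and choose $\eta_l$-nets $\mathcal F_l\subset\mathcal F^n$ with $\log|\mathcal F_l|\le C\eta_l^{-s}$. For $f\in\mathcal F_{l_1}$ choose $\pi_lf\in\mathcal F_l$ within $\eta_l$ of $f$, with $\pi_{l_1}f=f$. Let $f^*\in\mathcal F_{l_1}$ be within $\eta_{l_1}$ of $f_\rho$. Note that

$$\|f-f'\|_\infty\le\eta\quad\Longrightarrow\quad|\Gamma_f-\Gamma_{f'}|\le2\eta,\ \text{ and }\ j_f=j_{f'}\text{ on }\{\Gamma_f>2\eta\}.\tag{5}$$

Define $h_f(x,\tilde y)=\tilde y^{(j_f(x))}$ and $G_{f,l}=\{\Gamma_f\le4\eta_l\}$. For a sufficiently large constant $C_1$, let

$$\mathcal G=\{f\in\mathcal F_{l_1}:\ \mathbb E_mI_{G_{f,l}}\le C_1\eta_l^q\ \text{ for }l_0\le l\le l_1\}.$$

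The algorithm outputs $j_{\hat f}$, where $\hat f$ maximizes $\mathbb E_mh_f$ over $\mathcal G$. If $\mathcal G$ is empty, the output is arbitrary.

For $l_0\le l\le l_1$, apply (4) with $\tau_l=C_2\eta_l^{-s}$ to all differences $h_f-h_{f'}$ with $f\in\mathcal F_l$ and $f'\in\mathcal F_{l-1}\cup\{f_\rho\}$. Apply it with $\tau_{l_1}$ to all indicators $I_{G_{f,l}}$ with $f\in\mathcal F_{l_1}$. There are $O(\log m)$ levels and $\eta_l^{-s}\ge c\log m$. So for large $C_2$, all these inequalities hold together with probability at least $1-1/m$. We work on this event.

Since $\tau_{l_1}/m\le C\eta_{l_1}^q$,

$$|\mathbb E_mI_{G_{f,l}}-\rho_X(G_{f,l})|\le\tfrac12\rho_X(G_{f,l})+C\eta_{l_1}^q.$$

By (5), $\rho_X(G_{f^*,l})\le c_q(6\eta_l)^q$, so $f^*\in\mathcal G$ when $C_1$ is large. Conversely, every $f\in\mathcal G$ satisfies $\rho_X(G_{f,l})\le C\eta_l^q$.

Fix $f\in\mathcal G$. By (5), $h_{\pi_lf}-h_{\pi_{l-1}f}$ vanishes outside $G_{f,l}$. Similarly, $h_{\pi_{l_0}f}-h_{f_\rho}$ vanishes outside $G_{f,l_0}\cup\{j_f\ne j_\rho\}$. By Assumption 3, this last set has mass at most $C\eta_{l_0}^q+\mathcal R(j_f)/\eta_{l_0}$. Summing (4) along the chain gives

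$$\begin{aligned}
|(\mathbb E_m-\mathbb E)(h_f-h_{f_\rho})|&\le C\sqrt{\frac{\mathcal R(j_f)\,\eta_{l_0}^{-1-s}}m}+C\sum_{l=l_0}^{l_1}\Bigg(\sqrt{\frac{\eta_l^{q-s}}m}+\frac{\eta_l^{-s}}m\Bigg)\\
&\le C\big(\sqrt{r_m\mathcal R(j_f)}+r_m\big).
\end{aligned}\tag{6}$$

Here we used $\eta_{l_0}^{-1-s}/m\le Cm^{-\theta_0}$ and $\sum_l\eta_l^{-s}/m\le Cm^{-\theta_1}$. The square roots in the sum form a geometric sequence whose first and last terms have orders $m^{-\theta_0}$ and $m^{-\theta_1}$.

Both $\mathcal R(j_{f^*})$ and $\tilde{\mathcal R}(j_{f^*})$ are at most $\rho_X\{\Gamma_{f_\rho}\le2\eta_{l_1}\}\le Cr_m$. Moreover $\tilde{\mathcal R}(j_f)=\mathbb E(h_{f_\rho}-h_f)$ and $\mathbb E_mh_{\hat f}\ge\mathbb E_mh_{f^*}$. Applying (6) to $\hat f$ and $f^*$ yields

$$\mathcal R(j_{\hat f})\le\alpha\tilde{\mathcal R}(j_{\hat f})\le C\Big(\sqrt{r_m\mathcal R(j_{\hat f})}+r_m\Big).$$

Thus $\mathcal R(j_{\hat f})\le Cr_m$. The exceptional event adds at most $1/m$ to the expectation. □

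In Example 2, the annotator ranks a nearly optimal class below a poor one. The next result shows that such inversions are the only cause of the slower exponent.

**Assumption 4.** *For almost every $x$ and all $j,k$, if $f_\rho^{(j)}(x)>f_\rho^{(k)}(x)$ then $\tilde f_\rho^{(j)}(x)\ge\tilde f_\rho^{(k)}(x)$.*

This holds for ordinary labels $\tilde y=y$. For $n=2$ it follows from Assumption 1.

**Theorem 4.** *Let $n\ge2$ and $q\ge0$. Under Assumptions 1–4 the minimax error has order $m^{-\theta_0}$. The same is true for ordinary labels.*

*Proof.* The Assouad construction above satisfies Assumption 4. It works for $n=2$ and for $\tilde y=y$ without change, which gives the lower bounds.

For the upper bound we combine the stationary-distribution method of Blum and Mansour (2007) [4] with the product weights of Cesa-Bianchi et al. (2007) [6]. Let $\eta=m^{-1/(2+q+s)}$ and $\lambda=\eta/(n\alpha)\le\frac12$. Let $\mathcal F'$ be an $\eta$-net of $\mathcal F^n$ with $\log|\mathcal F'|\le C\eta^{-s}$. For $f\in\mathcal F'$ put

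$$B_f(x)=\{k:f^{(k)}(x)<\max f(x)-6\eta\},\qquad J_f(x)=\{j:f^{(j)}(x)\ge\max f(x)-2\eta\}.$$

Let $T_f(x)$ be the stochastic matrix that moves each class in $B_f(x)$ to a uniform element of $J_f(x)$ and fixes the other classes.

Start with weights $W_0(f)=1$. At step $i$, let the row vector $p_i(x)$ be a stationary distribution of the $W_{i-1}$-weighted average of the matrices $T_f(x)$. For measurability, take the Cesàro limit from the uniform distribution. Using the $i$-th sample $(x_i,\tilde y_i)$, set

$$\chi_i(f)=p_i(x_i)\big(T_f(x_i)-I\big)\tilde y_i\in[-1,1],\qquad W_i(f)=W_{i-1}(f)\big(1+\lambda\chi_i(f)\big).$$

By stationarity, $\sum_fW_i(f)$ does not change with $i$, so $W_m(f)\le|\mathcal F'|$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$,

$$\sum_{i=1}^m\big(\chi_i(f)-\lambda\chi_i(f)^2\big)\le\lambda^{-1}\log|\mathcal F'|.\tag{7}$$

Take $f$ within $\eta$ of $f_\rho$. Classes in $B_f(x)$ have $\Delta_k>4\eta$. Classes in $J_f(x)$ have $\Delta_j\le4\eta$, and $j_\rho(x)$ is one of them. By Assumption 4, no move from $k\in B_f(x)$ decreases $\tilde f_\rho$. With probability at least $1/n$ the move reaches $j_\rho(x)$ and gains at least $\Delta_k/\alpha$. Hence

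$$Z_i:=\mathbb E\int_X\sum_{k\in B_f(x)}p_i^{(k)}(x)\Delta_k(x)\,d\rho_X\quad\text{satisfies}\quad\mathbb E\chi_i(f)\ge\frac{Z_i}{n\alpha}.$$

Also $|\chi_i(f)|$ is at most the mass that $p_i(x_i)$ gives to $B_f(x_i)$, so $\mathbb E\chi_i(f)^2\le Z_i/(4\eta)$. Taking expectations in (7) gives $\frac1m\sum_iZ_i\le C\eta^{-1-s}/m=Cm^{-\theta_0}$.

Classes outside $B_f(x)$ have $\Delta_k\le8\eta$. They contribute at most $8\eta\,\rho_X\{\Gamma_{f_\rho}\le8\eta\}\le Cm^{-\theta_0}$ to the error of each $p_i$. Finally, draw $i\in[m]$ and $u\in(0,1)$ uniformly, and let $\hat g(x)$ be the $u$-quantile of $p_i(x)$. Then $\mathbb E\mathcal R(\hat g)\le Cm^{-\theta_0}$. □

## §5 Repeated annotation

We return to Assumptions 1–3 with $q=0$ and collect $L$ annotations per input. Detecting a gap $\delta$ at a single input takes on the order of $\delta^{-2}$ annotations, which suggests a limiting error of order $L^{-1/2}$. Pooling over inputs does exponentially better. We use the rational functions of Newman (1964) [13] and clear their denominators as in Beigel et al. (1995) [2].

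**Lemma 4.** *For every integer $J\ge0$ there are polynomials $P_1,\dots,P_n$ of degree at most $n^3(J+1)$ such that, for all $v\in[0,1]^n$, we have $\sum_kP_k(v)\ge0$, and $P_k(v)\le-1$ whenever $\max v-v^{(k)}\ge2^{-J}$.*

*Proof.* Let $U(t)=\prod_{i=0}^J(t+2^{-i})^{2n}$. For $t\ge0$ we have $0\le U(-t)\le U(t)$ and $U(t)>0$. For $2^{-J}\le t\le1$, some $i$ satisfies $|t-2^{-i}|\le\frac13(t+2^{-i})$, so $U(-t)\le9^{-n}U(t)$. Hence

$$\sigma(t)=\frac{U(t)}{U(t)+U(-t)}\in[0,1]$$

is at least $\frac12$ on $[0,1]$ and at most $9^{-n}$ on $[-1,-2^{-J}]$. Define

$$Q(v)=\prod_{j<k}\big(U(v^{(j)}-v^{(k)})+U(v^{(k)}-v^{(j)})\big),$$

$$P_k(v)=\Lambda\,Q(v)\Big(\prod_{j\ne k}\sigma(v^{(k)}-v^{(j)})-4^{-n}\Big),$$

where $\Lambda>0$. Each $P_k$ is a polynomial of degree at most $\binom n2\cdot2n(J+1)\le n^3(J+1)$.

For a maximizing index $k$, the product over $j\ne k$ is at least $2^{1-n}\ge n4^{-n}$. This gives $\sum_kP_k\ge0$. If $\max v-v^{(k)}\ge2^{-J}$, the product is at most $9^{-n}$. Since $Q$ has a positive minimum on the cube, a large $\Lambda$ then gives $P_k(v)\le-1$. □

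**Theorem 5.** *Let $n\ge3$ and $q=0$. For every $\alpha\ge1$ and $L\ge1$,*

$$\frac b6\,e^{-C_0L}\le\lim_{m\to\infty}\mathfrak M_{m,L}\le4\alpha\,2^{-L/n^3}.$$

*The lower bound holds for truthful annotators.*

*Proof.* For the lower bound, take $H=1$ in Theorem 2, where now $w=1$, and let $N\to\infty$.

The upper bound is trivial if $L<n^3$. Otherwise let $J=\lfloor L/n^3\rfloor-1$ and apply Lemma 1 to the polynomials of Lemma 4.

Call a cell $A$ failed if $\tilde\Delta_{\hat k_A}\ge2^{-J}$ almost everywhere on $A$. On a failed cell, $a_{A,\hat k_A}\le-\rho_X(A)$ and $\max_ka_{A,k}\ge0$. So the failed cells have expected total mass at most $B/\sqrt m$.

Every other cell contains a point where $\Delta_{\hat k_A}\le\alpha\tilde\Delta_{\hat k_A}<\alpha2^{-J}$. Hence $\Delta_{\hat k_A}\le\alpha2^{-J}+2\eta$ on the whole cell, and

$$\mathfrak M_{m,L}\le\alpha2^{-J}+2\eta+B/\sqrt m.$$

Let $m\to\infty$ and then $\eta\to0$. □

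When $0<q<s$, no fixed $L$ improves the exponent $\theta_1$. Indeed, the choice of $H$ and $N$ in the proof of Theorem 3 applies to every fixed $L$, and only the constants change.

## §6 Comparisons and discussions

Our results are compatible with the theorems of Nie et al. (2024) [14]. Their comparison theorem shows that any $L^2$-consistent regression method is Bayes consistent for each fixed distribution. Theorems 1 and 5 show that this convergence cannot be made uniform over smooth tasks, by KRR or by any other method. Their regularity condition on $\tilde f_\rho$ therefore cannot be replaced by one on $f_\rho$. By Theorems 3 and 4, CLL with $n\ge3$ has the ordinary exponent exactly when that exponent is at least $\frac12$. For instance, with $q=1$ and smoothness $\beta<d$, the exponent falls from $2\beta/(3\beta+d)$ to $\beta/(\beta+d)$.

Cai and Wei (2021) [5] is the closest earlier work with smoothness on the task alone. It treats two classes under a strong density condition, and with relative signal exponent one it finds no loss. For two classes Assumption 4 is automatic, so the effect found here cannot occur.

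In the language of Zhu et al. (2024) [19], Assumption 1 says that the relative signal strength is at least $1/\alpha$ almost everywhere. Their irreducible error comes from the region where this strength is low. In our lower bounds that region has measure zero and the Bayes classifier is identifiable, yet the minimax error does not vanish.

The chaining bound in Theorem 3 follows the classical analysis of empirical risk minimization in Mammen and Tsybakov (1999) [12] and Tsybakov (2004) [16]. With ordinary labels the exponent $\theta_1$ can be improved to $\theta_0$ [1]. What is new is that no method can improve it here. Lower bounds from priors with matching moments go back at least to Lepski et al. (1999) [10], where they are dual to uniform polynomial approximation. Our three priors have support constraints and are dual to sign representation, which accounts for the exponential scale in Theorem 5.

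The discrete input distributions in the lower bounds are only a convenience. In Example 1, each $\psi_i$ with $i\ge1$ can be taken equal to one on a cube of volume of order $1/N$, and $\psi_0$ on a fixed cube. Spreading the mass of $\xi_i$ uniformly over its cube gives the same proofs with bounded densities.

Some gaps remain. Theorem 3 determines the exponent in every case, but leaves a factor $e^{O(\sqrt{\log m})}$ for $q<s$ and a factor $\log m$ for $q=s$. For $1\le\alpha<6$ we show that the limit in Theorem 1 is positive without computing it. We have not optimized the dependence on $n$ in Theorems 3–5, and we make no claim of computational efficiency.

## §7 Conclusions

We studied CLL when the true class probabilities are smooth and the annotator preserves only the best class and its lead. With three or more classes, a near tie between two good classes can hide a poor one. Without a margin condition this leaves a positive minimax error, equal to $(n-1)/(2n)$ in the limit for $\alpha\ge6$, and $L$ annotations per input reduce it to $e^{-\Theta(L)}$. With a margin condition the minimax exponent is $\min\{\frac{1+q}{2+q+s},\frac q{q+s}\}$. An annotator that also preserves the ranking of the classes gives the ordinary rate, with no smoothness required of it.
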